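# Largest improvement of the ratio of risks of James-Stein estimators with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$ be independent, with $p\ge3$, $n\ge1$ and $\sigma^2$ unknown. Under quadratic loss, consider the estimators that are nowhere worse than the James-Stein estimator, or nowhere worse than its positive part. We ask by how much they can lower the ratio of the risk to that of $X$ on the whole set $\|\theta\|^2/(p\sigma^2)=c$. One explicit expression gives this largest improvement up to absolute constants, for both estimators and all $n,p,c$. It is asymptotically exact whenever $\sqrt{n\wedge p}\,\log(1+c)\to\infty$. Its order is $(n\wedge p)^{-3/2}\sqrt{\log(n\wedge p)}$ when $c>0$ is fixed and $n,p\to\infty$, and $\log\log c/(c\log c)$ when $n$ is fixed and $c\to\infty$. The improvement is negligible compared with the James-Stein saving, uniformly in $c$, if and only if $n,p\to\infty$ with $n=o(p^4\log p)$.

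## 1. Introduction

Since Stein [18] and James and Stein [10], it has been known that shrinkage improves the usual estimator of a Gaussian mean in dimension $p\ge3$. We observe independent variables $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi_n^2$, $n\ge1$. An estimator $\delta(X,S^2)$ has risk $R(\theta,\delta)=E\|\delta-\theta\|^2$ and ratio of risks
$$r(\delta)=\frac{R(\theta,\delta)}{R(\theta,X)}=\frac{R(\theta,\delta)}{p\sigma^2}.$$
With $\alpha=(p-2)/(n+2)$, the James-Stein estimator and its positive part are
$$\delta_{JS}=\Big(1-\frac{\alpha S^2}{\|X\|^2}\Big)X,\qquad \delta_{JS}^+=\Big(1-\frac{\alpha S^2}{\|X\|^2}\Big)_+X .$$
The second dominates the first (Baranchik [1]).

Suppose that $\|\theta\|^2/(p\sigma^2)\to c>0$ as $p\to\infty$. For known variance, Casella and Hwang [6] proved that both ratios tend to $c/(1+c)$. For unknown variance, Benmansour and Hamdaoui [2] obtained the limit $(c+\frac2{n+2})/(1+c)$ for $\delta_{JS}$ with $n$ fixed. They also obtained $c/(1+c)$ for both estimators when $n,p\to\infty$, whatever the relation between $n$ and $p$. Hamdaoui and Benmansour [9] showed that this last value is a lower bound within a class of shrinkage estimators.

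Neither estimator is admissible. Kubokawa [12] and Maruyama and Takemura [15, 16] give classes of improvements on the James-Stein rule, and Shao and Strawderman [17] improve on its positive part. For known variance and fixed $p$, the gain in [15] is asymptotic to $4/(\|\theta\|^2\log^2\|\theta\|^2)$ and is optimal within the family considered there. For unknown variance, Maruyama and Strawderman [14] locate the boundary for improvements that can be certified by the unbiased estimate of risk. These results do not determine how much an arbitrary dominating estimator can gain.

We therefore define, for $c\ge0$,
$$\Delta=\Delta_{n,p}(c)=\sup_\delta\ \inf_{\|\theta\|^2=pc\sigma^2}\{r(\delta_{JS})-r(\delta)\}.\tag{1}$$
The supremum is over all estimators with $r(\delta)\le r(\delta_{JS})$ for every $(\theta,\sigma)$. We define $\Delta^+$ in the same way with $\delta_{JS}^+$ in place of $\delta_{JS}$, so that $\Delta^+\le\Delta$. The competitor may be chosen for the given $c$, but its gain must hold for all parameters having this value of $c$.

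To state the answer, put
$$\tau^2=\frac2{p-2}+\frac2{n+2},\qquad N=\frac{p(1+c)^2}{1+2c},\qquad b^2=\frac2N+\frac2{n+2},$$
$$\ell=\log(1+c),\qquad \Lambda=\log(2+\ell/b).$$
Let $\Omega$ be the positive root of
$$\Psi(\Omega)=\Lambda,\qquad\text{where}\quad \Psi(\xi)=\frac{2\xi^2}N+\sum_{j\ge1}\log\Big(1+\frac{\xi^2}{(n/2+j)^2}\Big),\tag{2}$$
and let
$$B=\frac{8n(n+p)^2}{\pi(n+2)^3p^2}\cdot\frac{\Omega}{(1+c)(\ell+\tau)}.\tag{3}$$
We prove in Theorem 4.3 that $\Delta/B$ and $\Delta^+/B$ always lie between two positive absolute constants, and that both tend to 1 when $\ell/\tau\to\infty$.

Several ingredients are classical. The bound on a Bayes gain by a Fisher information follows Brown [5], Levit [13] and Bickel [3]. The extremal property of the Fejér kernel among nonnegative band-limited functions is found in Boas and Kac [4]. Logarithmic corrections of the shrinkage factor occur in [14, 15], and oscillating corrections of the positive part occur in [17].

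Section 2 contains the risk formulas and a local approximation. Section 3 bounds the improvement on $\delta_{JS}$. Section 4 constructs estimators that dominate $\delta_{JS}^+$ and attain this bound. Section 5 treats particular ranges of $n$, $p$ and $c$, and derives the threshold $n\asymp p^4\log p$.

## 2. Preliminary

The letter $C$ denotes positive absolute constants, and $C_j$ depends only on $j$. For equivariant estimators we take $\sigma=1$. We write
$$\lambda=pc,\qquad a=\frac{n+2}2,\qquad \kappa=\frac1a,\qquad n_*=\frac n{n+2},\qquad s=s(\lambda)=\log\frac{p+\lambda}{p-2}.$$
The definitions give
$$b\le\tau<2,\qquad b^{-2}\le a\wedge N,\qquad N\le p+\lambda\le2N,\qquad \ell\le\log N,\tag{4}$$
$$B=\frac{p-2}p\,n_*e^{-s}\,\frac{2\tau^4\Omega}{\pi(\ell+\tau)}.\tag{5}$$

Let $Y=\log\{\|X\|^2/(\alpha S^2)\}$, so that $\delta_{JS}=(1-e^{-Y})X$. For a function $f$, put
$$\delta_f=\delta_{JS}+f(Y)e^{-Y}X,\qquad G_f(\lambda)=\frac{R(\theta,\delta_{JS})-R(\theta,\delta_f)}{p-2}.$$
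The positive part corresponds to $f_+(y)=(1-e^y)_+$. Define
$$m_\lambda(y)\,dy=E_\lambda[e^{-Y};Y\in dy],\qquad w_\lambda=m_\lambda+\kappa m_\lambda'.$$

Let $K$ be Poisson with mean $\lambda/2$, and put $A=p/2-1+K$ and $T=2A/(p+\lambda)$. Given $K$, let $\Gamma_A,\Gamma_a$ be independent gamma variables with shapes $A,a$ and scale 1. The representation $\|X\|^2\sim\chi^2_{p+2K}$ gives
$$\int Fm_\lambda=n_*e^{-s}E\Big[T^{-1}F\Big(s+\log T+\log\frac{\Gamma_A}A-\log\frac{\Gamma_a}a\Big)\Big].\tag{6}$$
We have $ET=1-2/(p+\lambda)$, $E(T-1)^2\le C/N$ and $T\ge1/(p+\lambda)$. Chernoff's bound gives $P(T<1/4)\le e^{-(p+\lambda)/C}$. Therefore $E[(T-1)^2/T]\le C/N$. Using also $\log^2T\le(T-1)^2/T$, we obtain
$$1\le ET^{-1}\le1+C/N,\qquad E\log^2T\le C/N,\qquad ET^j\le C_j.\tag{7}$$
We shall also use the standard bound $E\log^4(\Gamma_A/A)\le CA^{-2}$, valid for every fixed shape $A\ge1/2$.

Put $x=\alpha e^y/(1+\alpha e^y)$. Given $K$, the argument of $F$ in (6) has a density $d_{A,a}(y)$ proportional to $x^A(1-x)^a$. Hence
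$$\frac{m_\lambda(y)}{m_0(y)}=e^{-\lambda/2}\sum_{j\ge0}e_j(\lambda x)^j,\qquad e_j>0.\tag{8}$$
The logarithm of the series is convex in $\log(\lambda x)$. So $m_{\lambda'}/m_\lambda$ increases in $y$ when $\lambda'>\lambda$, which is the monotone likelihood ratio property.

**Lemma 2.1.** *We have $w_\lambda>0$. If $\delta_f$ has finite risk, then*
$$G_f(\lambda)=\int(2\tau^2fm_\lambda'-f^2w_\lambda).\tag{9}$$
*If $f$ is bounded and Lipschitz, then*
$$G_f(\lambda)=\int m_\lambda\,\mathcal Df,\qquad \mathcal Df=-2(\tau^2-\kappa f)f'-f^2.\tag{10}$$

**Proof.** Let $g$ be smooth with compact support. Integration by parts gives
$$E[S^2g(Y)]=E[ng(Y)-2g'(Y)],\qquad E[g(Y)X^t(X-\theta)]=E[pg(Y)+2g'(Y)].$$
Apply these identities to $e^{-y}g(y)$ and use $e^{-Y}\|X\|^2=\alpha S^2$. We find
$$E[g(Y)e^{-2Y}\|X\|^2]=(p-2)\int gw_\lambda,$$
$$E[g(Y)e^{-Y}X^t(\delta_{JS}-\theta)]=-(p-2)\tau^2\int gm_\lambda'.$$
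These are identities between finite measures, so they extend to all integrable $g$. Expanding $\|\delta_f-\theta\|^2$ gives (9), and one more integration by parts gives (10). Positivity of $w_\lambda$ follows from
$$\frac{d_{A,a}'}{d_{A,a}}=A-(A+a)x,\qquad \frac{d_{A,a}+\kappa d_{A,a}'}{d_{A,a}}=\frac{(A+a)(1-x)}a.\tag{11}$$
$\square$

Formula (10) is the unbiased estimate of risk of [7, 14], written in our variables.

**Lemma 2.2.** *The supremum in (1) may be restricted to the estimators $\delta_f$.*

**Proof.** This is the Hunt-Stein argument [11]. Suppose that $r(\delta)\le r_0(\|\theta\|^2/\sigma^2)\le1$ everywhere. The estimators satisfying this bound form a bounded convex subset of $L^2(P_{\theta=0,\sigma=1})$. It is closed by Fatou's lemma, since all the laws are equivalent. It is therefore weakly compact.

The set contains $e^{-t}O^{-1}\delta(e^tOX,e^{2t}S^2)$ for every real $t$ and orthogonal $O$. Average over $O$ and over $t\in[-L,L]$. The average is orthogonally equivariant, and a fixed change of scale moves it by $O(1/L)$ in norm. A weak limit point as $L\to\infty$ is thus almost everywhere equivariant under both groups. It has the form $\psi(Y)X$, that is, $\delta_f$ for some $f$. $\square$

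**Lemma 2.3.** *For all $n,p,\lambda$,*
$$\int\{b^2+(y-s)^2\}\frac{m_\lambda'^2}{w_\lambda}\,dy\le Ce^{-s}.$$

**Proof.** The function $(u,v)\mapsto u^2/v$ is convex and homogeneous, so we can treat the components of (6) separately. By (11) and $a/(a-1)\le3$,
$$\frac{d_{A,a}'^2}{d_{A,a}+\kappa d_{A,a}'}\le3\{A-(A+a)x\}^2d_{A,a-1}.$$
Under $d_{A,a-1}$, the variable $x$ has the beta law with parameters $A,a-1\ge1/2$. Its kurtosis is at most 15. Moreover $|A-(A+a)Ex|\le1$ and $(A+a)^2\operatorname{Var}x\le2(A\wedge a)$. Under this law we thus have
$$\|A-(A+a)x\|_4^2\le C(A\wedge a),\qquad \|y-s\|_4^2\le C(\log^2T+A^{-1}+a^{-1}).$$
Also $b^2(A\wedge a)\le1+2T$. By the Cauchy-Schwarz inequality, the integral for this component is at most $C(1+T+A\log^2T)$. Multiply by $n_*e^{-s}/T$, take expectations and use (7). $\square$

For $A\ge1/2$, let $\Psi_A(\xi)=-2\log|\Gamma(A+i\xi)/\Gamma(A)|$. By the product formula for the gamma function, $\Psi(\xi)=2\xi^2/N+\Psi_a(\xi)$.

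**Lemma 2.4.** *The function $\Psi(\xi)/\xi$ increases on $(0,\infty)$, and $\Psi_A(\xi)\ge(|\xi|/\sqrt A-1)/2$. Moreover*
$$\frac{\sqrt{\Lambda/2}}b\le\Omega\le\max\Big(\frac{\sqrt{2\Lambda}}b,\,2\Lambda\Big)\le\frac{C\Lambda}b.\tag{12}$$
*If $\Lambda/n\to0$, then $\Omega\sim\sqrt\Lambda/b$. If $\Lambda/n\to\infty$, then $\Omega\sim\Lambda/\pi$.*

**Proof.** For $\xi>0$,
$$\Psi_A(\xi)=\sum_{j\ge0}\log\Big(1+\frac{\xi^2}{(A+j)^2}\Big)=2\xi\int_0^\infty\frac{1-\cos u}{u^2}\,h_A(u/\xi)\,du,$$
where $h_A(t)=te^{-At}/(1-e^{-t})$ decreases from the value 1. So $\Psi_A(\xi)/\xi$ increases and is at most $\pi$. Since $\log(1+u)\ge u/2$ on $[0,2]$, the series gives $\Psi_A(\sqrt A)\ge1/2$. This proves the first two assertions.

The series also gives $\Psi(\xi)\le2b^2\xi^2$ for all $\xi$, and $\Psi(\xi)\ge b^2\xi^2/2$ for $\xi\le a$. By monotonicity, $\Psi(\xi)\ge\xi/2$ for $\xi\ge a$. This proves (12).

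If $\Lambda=o(n)$, then $\Omega=o(a)$ by (12), and the series gives $\Psi(\Omega)\sim b^2\Omega^2$. If $n=o(\Lambda)$, then eventually $\Omega\le2\Lambda=O(\log N)$, so $\Psi_a(\Omega)=\Lambda-o(1)$. This forces $\Omega/a\to\infty$, and the integral gives $\Psi_a(\Omega)\sim\pi\Omega$. $\square$

Now consider any sequence of triples $(n,p,c)$ such that
$$\ell/\tau\to\infty.\tag{13}$$
From here on $\ell,N,b,\Lambda,\Omega$ refer to the target value $c$, while $\lambda$ is a free parameter. Fix $0<\eta<1/10$. Constants in $O(\cdot)$ may depend on $\eta$, and inequalities are asserted for sufficiently late terms of the sequence. Put
$$\varepsilon=e^{-\Lambda}\sim b/\ell,\qquad H=\varepsilon^{-\eta/2},\qquad s_0=s(pc)\sim\ell .$$
By (4), $N\to\infty$ and $\varepsilon^{-1}\le N^{1/2+o(1)}$. Also $bH=o(\ell)$, so $e^{bH}=N^{o(1)}$.

For $|h|\le2H$, define $\lambda_h>0$ by $s(\lambda_h)=s_0+bh$, and put
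$$\mathsf E_hu=\frac{e^{s_0+bh}}{n_*}\int u\Big(\frac{y-s_0}b\Big)m_{\lambda_h}(y)\,dy .$$
Let $\zeta=b^{-1}\{\sqrt{2/N}\,Z-\log(\Gamma_a/a)\}$, with $Z$ standard normal and independent of $\Gamma_a$. Its characteristic function $\phi$ satisfies $|\phi(t)|^2=e^{-\Psi(t/b)}$.

**Lemma 2.5.** *Under (13), uniformly in $|h|\le2H$ and for every $j\ge1$:*

a) $|\mathsf E_hu-Eu(h+\zeta)|\le\varepsilon^{1-\eta}(\|u\|_\infty+\|u'\|_\infty)$ *for bounded Lipschitz $u$;*

b) $|\mathsf E_he^{it\,\cdot}|\le C_j(1+|t|)^{-j}$*;*

c) $|(\log\phi)^{(j)}(t)|\le C_j(1+|t|)$*. In particular $E|\zeta|^j\le C_j$.*

**Proof.** a) Let $V=\|X\|^2/(p+\lambda_h)$, and let $N_h$ be the value of $N$ at $\lambda_h$. Then
$$\mathsf E_hu=E\big[V^{-1}u\big(h+b^{-1}\log V-b^{-1}\log(\Gamma_a/a)\big)\big].$$
Since $EV=1$ and $EV^{-1}=ET^{-1}$, (7) gives $E[(V-1)^2/V]\le C/N_h$. Hence
$$E|V^{-1}-1|\le CN_h^{-1/2},\qquad E|\log V-(V-1)|\le C/N_h .$$
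Write $\|X\|^2=(Z_1+\sqrt{\lambda_h})^2+\chi^2_{p-1}$. Esseen's mean central limit theorem [8] states that a standardized sum of $d$ i.i.d. variables with finite third moment is within $L^1$-Wasserstein distance $O(d^{-1/2})$ of $N(0,1)$. Applied to $\chi^2_{p-1}$, it provides a coupling with
$$E\big|\log V-\sqrt{2/N_h}\,Z\big|\le C/N_h .$$
Finally $0\le d\log N/ds\le1$, so $N_h=N^{1+o(1)}$ and $|N_h^{-1/2}-N^{-1/2}|\le bHN^{-1/2+o(1)}$. As $b^{-1}\le\sqrt N$, the total error is at most $HN^{-1/2+o(1)}(\|u\|_\infty+\|u'\|_\infty)$. This proves a).

b) By (6) and Lemma 2.4, the left side is at most $CE[T^{-1}e^{-|t|/(4\sqrt D)}]$, where $D=b^2(A\wedge a)$. If $a\le N$, then $D\le3$. If $a>N$, then $b^2\le3/N$ and $bH=o(1)$, so $D\le1+3T$. In both cases (7) gives b).

c) We have
$$\log\phi(t)=-\frac{t^2}{Nb^2}+\frac{it}b\log a+\log\frac{\Gamma(a-it/b)}{\Gamma(a)}.$$
For $j\ge2$, the polygamma series gives $|(\log\Gamma)^{(j)}(a-i\xi)|\le C_ja^{1-j}$. As $b^{-2}\le a\wedge N$, the derivatives of $\log\phi$ of order $j\geq 2$ are bounded by $C_j$. The first derivative at 0 is bounded because $|\log a-\Gamma'(a)/\Gamma(a)|\le1/a$. $\square$

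Finally we fix a smooth version of the Fejér kernel. Take an even $\psi\ge0$ in $C_c^\infty(-\frac12,\frac12)$ with $\int\psi^2=1$ and $(\int\psi)^2\ge1-\eta$. Put $k=\hat\psi^{\,2}/(2\pi)$, where $\hat\psi(h)=\int e^{ith}\psi(t)\,dt$. Then $k$ is an even nonnegative Schwartz function, and
$$\int k=1,\qquad \max k=k(0)\ge\frac{1-\eta}{2\pi},\qquad \operatorname{supp}\hat k\subset[-1,1].\tag{14}$$

## 3. Bound on the improvement of the ratio of risks of the James-Stein estimator

We use a prior with a large atom at $pc$ whose marginal law is close to that of a smooth prior.

**Theorem 3.1.** *If $\ell/\tau\to\infty$, then $\limsup\Delta/B\le1$.*

**Proof.** By Lemma 2.2 it suffices to bound $G_f(pc)$ when $G_f\ge0$ everywhere. Let $\Pi$ be a positive measure in $\lambda$ with $\int e^{-s}d\Pi<\infty$. Put $M=\int m_\lambda\,d\Pi$ and $W=\int w_\lambda\,d\Pi$.

By (9), the inequality $G_f\ge0$ implies $\int f^2w_\lambda\le4\tau^4\int m_\lambda'^2/w_\lambda$. The last integral is at most $Cae^{-s}$ by Lemma 2.3. So Fubini's theorem applies to (9), and
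$$\int G_f\,d\Pi=\int(2\tau^2fM'-f^2W)\le\tau^4\int\frac{M'^2}W.\tag{15}$$

*Step 1: a smooth prior.* Let $\rho(u)$ equal $0$ for $u\le0$, $u^2$ on $[0,1]$, and $e^{-\eta(u-1)}$ for $u\ge1$. Let $J=\rho'^2/\rho$ on $(0,\infty)$ and $J=0$ elsewhere. Then $\int J=4+\eta$.

Let $\Pi_0$ be the measure induced on $\lambda$ by $\theta\sim N_p(0,(e^v-1)I_p)$, with $v$ distributed according to the measure $\rho(v/\ell)e^v\,dv$. Denote its functions $M,W$ by $M_0,W_0$. Given $v$, the law of $Y$ is its law under $\lambda=0$ translated by $v$. Therefore
$$M_0(y)=n_*E\rho\Big(\frac{y-Y_0}\ell\Big),$$
where $Y_0$ has density $m_0/n_*$. In particular $M_0$ is integrable, so $\int e^{-s}d\Pi_0<\infty$ by (6) and (7).

We have $E|Y_0|\le C\tau=o(\ell)$, $\kappa=o(\ell)$ and $\rho'\ge-\eta\rho$. Hence, uniformly in $u$,
$$W_0(\ell u)=n_*\rho(u)+o(1),\qquad \ell^2\frac{M_0'^2}{W_0}(\ell u)\le(1+o(1))\,n_*EJ(u-Y_0/\ell).\tag{16}$$
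The second relation follows from the Cauchy-Schwarz inequality.

The density of $\Pi_0$ in $\lambda$ is
$$\frac1{p-2}E\rho\Big(\frac{\log(1+\lambda/\chi^2_{p-2})}\ell\Big).$$
At $\lambda=\lambda_h$, the logarithm differs from $\ell+bh$ by at most $|\log(\chi^2_{p-2}/p)|$, whose mean is $O(\tau)$. Thus, in the coordinate $h$, the density of $\Pi_0$ is $(1+o(1))be^{s_0+bh}$, uniformly for $|h|\le H$.

*Step 2: a local discretization.* Put $\omega=(1+2\eta)b\Omega+1$, which tends to infinity by (12). Let $\Sigma$ be the measure with mass $2\pi/\omega$ at each point of $(2\pi/\omega)\mathbb Z$, and let
$$\mu(dh)=\frac{k(h)}{k(0)}\{\Sigma(dh)-dh\}.$$
The total variation of $\mu$ is $O(1)$, and the part outside $[-H,H]$ is $O(\varepsilon)$. By Poisson summation, $\hat\mu(t)=\sum_{j\ne0}\hat k(t+j\omega)/k(0)$. This vanishes for $|t|<(1+2\eta)b\Omega$. For all other $t$, Lemma 2.4 gives $|\phi(t)|\le\varepsilon^{1/2+\eta}$.

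Let $\nu$ be the image under $h\mapsto\lambda_h$ of
$$(1-2\eta)\,b\,e^{s_0+bh}\,1_{\{|h|\le H\}}\,\mu(dh),$$
and take $\Pi=\Pi_0+\nu$. Step 1 shows that $\nu^-\le(1-\eta)\Pi_0$. Consequently
$$\Pi\ge\eta\Pi_0,\qquad \Pi\ge\eta|\nu|,\qquad \Pi\{pc\}=(1-2\eta)\,b\,e^{s_0}\,\frac{2\pi}\omega.\tag{17}$$

Put $M_1=\int m_\lambda\,d\nu$. The Fourier transform of $u\mapsto M_1(s_0+bu)$ is
$$F(t)=(1-2\eta)\,n_*\int_{|h|\le H}\mathsf E_he^{it\,\cdot}\,\mu(dh).$$
For $|t|\le H$, Lemma 2.5 a) gives
$$|F(t)|\le|\phi(t)\hat\mu(t)|+O(H\varepsilon^{1-\eta})=O(\varepsilon^{1/2+\eta}).$$
For $|t|>H$ we use Lemma 2.5 b) with $j$ large. It follows that
$$\int(1+|t|)|F|=O(\varepsilon^{1/2}),\qquad \int t^2|F|^2=O(\varepsilon^{1+\eta/2}).$$
Since $\kappa\le2b$, Fourier inversion and Plancherel's theorem give
$$\|W-W_0\|_\infty=o(1),\qquad \int M_1'^2=o(\varepsilon/b)=o(1/\ell).\tag{18}$$

*Step 3: the information of $\Pi$.* By (16)–(18), $W_0/W\le1/\eta$ everywhere, and $(W_0/W)(\ell u)\to1$ for each $u>0$. The functions $EJ(\cdot-Y_0/\ell)$ converge to $J$ in $L^1$. Hence
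$$\ell\int\frac{M_0'^2}W\le n_*(4+\eta)+o(1).$$

On $I=[\ell/2,3\ell/2]$ we have $W\ge1/13$, so $\int_IM_1'^2/W=o(1/\ell)$ by (18). Outside $I$, the Cauchy-Schwarz inequality and (17) give
$$\frac{M_1'^2}W\le\frac1\eta\int\frac{m_\lambda'^2}{w_\lambda}\,d|\nu| .$$
There $|y-s(\lambda)|\ge\ell/3$ for every $\lambda$ in the support of $\nu$. Lemma 2.3 then yields
$$\int_{I^c}\frac{M_1'^2}W=O\Big(\ell^{-2}\int e^{-s}d|\nu|\Big)=O(b/\ell^2)=o(1/\ell).$$
By Minkowski's inequality, $\int M'^2/W\le n_*(4+\eta+o(1))/\ell$.

Since $G_f\ge0$, the left side of (15) is at least $G_f(pc)\,\Pi\{pc\}$. Therefore, uniformly in $f$,
$$G_f(pc)\le\frac{(4+\eta+o(1))(1+2\eta)}{1-2\eta}\;n_*e^{-s_0}\frac{\tau^4\Omega}{2\pi\ell}.$$
Multiply by $(p-2)/p$, compare with (5), and let $\eta\downarrow0$. $\square$

## 4. Bounds and limit of the improvement of the ratio of risks of the positive-part James-Stein estimator

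We first perturb $\delta_{JS}^+$ near its corner. The perturbation starts a slowly decreasing correction without raising the risk at any parameter.

**Lemma 4.1.** *For all $n\ge1$ and $p\ge3$ there is a bounded Lipschitz function $g$, zero on $(-\infty,-\tau]$, such that for every $\lambda\ge0$*
$$\int_{-\tau}^\tau\{\mathcal D(f_++g)-\mathcal Df_+\}\,m_\lambda\ge\frac{\tau^2}C\int_{-\tau}^\tau m_\lambda.\tag{19}$$
*Moreover $\mathcal Dg=0$ on $(\tau,\infty)$, and $g(y)\sim2\tau^2/y$ as $y/\tau\to\infty$, uniformly in $n$ and $p$.*

**Proof.** All constants in this proof are absolute. Put $\beta=\kappa/\tau^2\in(0,1)$. By (11),
$$z(y):=-\tau\frac{m_0'(y)}{m_0(y)}=\frac{e^y-1}{\tau\{1+\beta(e^y-1)\}}$$
is an increasing affine function of $x$. It satisfies $e^{-|y|}\le\tau z'(y)\le e^{|y|}$.

Let $M_+(y)=m_0(y\wedge0)/m_0(0)\le1$. Then $\tau^2(1-\beta f_+)M_+'=f_+M_+$, and a direct calculation gives
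$$\mathcal D(f_++g)-\mathcal Df_+=-\frac{2\tau^2}{M_+}\{(1-\beta f_+)M_+g\}'+2\kappa gg'-g^2.\tag{20}$$

Regard $P=m_0(0)M_+/m_0$ as a function of $z$. It equals 1 for $z\le0$, and $d\log P/dz=z/(\tau z')$ for $z>0$. As $\tau<2$,
$$P(z)=1+\tfrac12z_+^2+O(|z|^3)\qquad\text{for }|y|\le\tau .$$
For small $t_0>0$, define
$$\chi(z)=t_0^{-2}\sum_{j=0}^4(-1)^j\binom4j1_{[0,t_0^2]}\big(z-(j-1)t_0\big).$$
Integration against $\chi$ is an average of fourth differences. By (8), $m_\lambda/m_0$ has a nonnegative fourth derivative in $z$, so $\int\chi\,(m_\lambda/m_0)\,dz\ge0$ for all $\lambda$. On the other hand,
$$\int\chi P\,dz=\tfrac12(6-16+9)t_0^2+O(t_0^3).$$
Fix $t_0$ so small that this is at most $-t_0^2/3$ and $\chi$ is supported in $[-e^{-2},e^{-2}]\subset z([-\tau,\tau])$.

On $[-\tau,\tau]$ put
$$u(y)=\tau z'(y)\,\chi(z(y))\,\frac{m_0(0)}{m_0(y)}+\frac{t_0^2}{12}.$$
Then $|u|\le C$, and
$$\int_{-\tau}^\tau um_\lambda\ge\frac{t_0^2}{12}\int_{-\tau}^\tau m_\lambda,\qquad \int_{-\tau}^\tau uM_+\le-\frac{\tau t_0^2}6 .$$
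For $t_1>0$, define on the same interval
$$g(y)=-\frac{t_1}{2(1-\beta f_+(y))M_+(y)}\int_{-\tau}^yuM_+ .$$
There the denominator is bounded below and $|M_+'|\le C/\tau$. Hence $|g|\le Ct_1\tau$ and $|g'|\le Ct_1$. Also $g(\tau)\ge t_1t_0^2\tau/12$.

The right side of (20) is now $t_1\tau^2u+O(t_1^2\tau^2)$. A sufficiently small absolute $t_1$ gives both (19) and $g(\tau)\le1/2$.

For $y>\tau$, continue $g$ by the equation $\mathcal Dg=0$, that is,
$$(2\tau^2/g)'=(1-\beta g)^{-1}.$$
The solution is positive and decreasing, and the right side lies in $[1,1+2g]$. Since $g(\tau)\asymp\tau$, we first get $g(y)\le C\tau^2/y$, and then
$$2\tau^2/g(y)=y+O\big(\tau+\tau^2\log(y/\tau)\big).$$
This proves the last assertion. $\square$

Next we bring the correction back to zero near $s_0$, in a way that concentrates the resulting gain at $\lambda=pc$.

**Theorem 4.2.** *If $\ell/\tau\to\infty$, then $\liminf\Delta^+/B\ge1$.*

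**Proof.** *Step 1: deconvolution.* This time put $\omega=(1-2\eta)b\Omega$, and let
$$v_0(h)=\frac1{2\pi}\int\frac{\hat k(t/\omega)}{\phi(t)}\,e^{ith}\,dt .$$
This function is real, $\int v_0=1$, and
$$Ev_0(h+\zeta)=\omega k(\omega h)\ge0.\tag{21}$$
By Lemma 2.4, $1/|\phi|\le\varepsilon^{-1/2+\eta}$ on $[-\omega,\omega]$, and $1\le\omega\le C\Lambda$. Integrate by parts repeatedly and use Lemma 2.5 c). The resulting powers of $\Lambda$ are absorbed by $\varepsilon^{\eta/2}$, so for every fixed $j$,
$$|v_0(h)|+|v_0'(h)|\le\varepsilon^{-(1-\eta)/2}(1+|h|)^{-j}.\tag{22}$$
Let $v_1(h)=v_0(h)\min\{1,(H-|h|)_+\}$. By (22), $v_1-v_0$ is $O(\varepsilon)$ both uniformly and in $L^1$. Put
$$v=(1-\eta)v_1+\frac{\eta'}{6H}1_{[-3H,3H]},$$
with $\eta'$ chosen so that $\int v=1$. Then $\eta'\to\eta$.

*Step 2: the estimator.* Take $g$ from Lemma 4.1. Let $y_-=s_0-3bH\sim\ell$ and $g_-=g(y_-)\sim2\tau^2/\ell$. Write $\bar y=(y-s_0)/b$, and define the bounded Lipschitz function
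$$f(y)=\begin{cases}f_+(y)+g(y),&y\le y_-,\\ g_-\displaystyle\int_{\bar y}^\infty v,&y\ge y_-.\end{cases}$$
It vanishes for $\bar y\ge3H$. For $|\bar y|<3H$,
$$\mathcal Df=\frac{2\tau^2g_-}b\Big\{v(\bar y)-\beta f\,v(\bar y)-\frac{bf^2}{2\tau^2g_-}\Big\}.$$
By (22), $|v|$ and $|f|/g_-$ are $O(\varepsilon^{-(1-\eta)/2})$ there. Both $\beta g_-$ and $bg_-/\tau^2$ are $O(\varepsilon)$. So the last two terms in the braces are $O(\varepsilon^\eta)=o(1/H)$. Together with (10) and Lemma 4.1, this gives for every $\lambda\ge0$
$$G_f(\lambda)-G_{f_+}(\lambda)\ge\frac{2\tau^2g_-}b\int v_*(\bar y)\,m_\lambda(y)\,dy,\tag{23}$$
where
$$v_*=(1-\eta)v_1+\frac\eta{7H}1_{[-3H,3H]} .$$

*Step 3: domination at every parameter.* For $|h|\le2H$, Lemma 2.5 a), (21) and (22) give
$$\mathsf E_hv_1=\omega k(\omega h)+O(\varepsilon^{(1-\eta)/2})=\omega k(\omega h)+o(1/H).$$
Applied to the function $(1-|\cdot-h|/H)_+$, the same lemma gives $\mathsf E_h1_{[h-H,h+H]}\ge1-o(1)$. Hence
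$$\mathsf E_hv_*\ge(1-\eta)\,\omega k(\omega h)\ge0\qquad(|h|\le2H).\tag{24}$$

For $\lambda\ge\lambda_{2H}$, we use
$$v_*\ge\tilde v:=\frac\eta{7H}1_{[H,3H]}-|v_1| .$$
By Lemma 2.5 a) and c),
$$\mathsf E_{2H}|v_1|\le\|v_1\|_\infty P(|\zeta|\ge H)+o(1/H)=o(1/H).$$
So $\mathsf E_{2H}\tilde v>0$. The function $\tilde v$ is nonpositive to the left of $H$ and nonnegative to the right. The monotone likelihood ratio therefore gives $\int\tilde v(\bar y)m_\lambda\,dy\ge0$ for all $\lambda\ge\lambda_{2H}$. For $0\le\lambda\le\lambda_{-2H}$, the same argument applies with $[-3H,-H]$ in place of $[H,3H]$.

Thus the right side of (23) is nonnegative for every $\lambda$, and $\delta_f$ is nowhere worse than $\delta_{JS}^+$. At $h=0$, (14), (23) and (24) give
$$G_f(pc)-G_{f_+}(pc)\ge(1+o(1))(1-\eta)^2(1-2\eta)\,n_*e^{-s_0}\frac{2\tau^4\Omega}{\pi\ell}.$$
Multiply by $(p-2)/p$, compare with (5), and let $\eta\downarrow0$. $\square$

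**Theorem 4.3.** *Let $B$ be given by (3).*

a) *Along any sequence of triples $(n,p,c)$ with $\ell/\tau\to\infty$, we have $\Delta^+\sim\Delta\sim B$.*

b) *There is an absolute constant $C$ such that, for all $n\ge1$, $p\ge3$ and $c\ge0$,*
$$B/C\le\Delta^+\le\Delta\le CB .$$

**Proof.** Part a) follows from Theorems 3.1 and 4.2, since $\Delta^+\le\Delta$. It implies that b) holds for $\ell/\tau\ge L$, for some absolute constant $L$.

Suppose that $\ell\le L\tau$. Then $c=O(\tau)$, $b\asymp\tau$ and $\Lambda\asymp1$. So $\Omega\asymp1/\tau$ and $B\asymp\tau^2$. By (9) and Lemma 2.3,
$$G_f(pc)\le\tau^4\int\frac{m_{pc}'^2}{w_{pc}}\le C\tau^2,$$
which gives the upper bound.

By Lemma 4.1, $\delta_{f_++g}$ dominates $\delta_{JS}^+$, and $\Delta^+\ge\tau^2P(|Y|\le\tau)/C$. It remains to bound this probability below. The variable $Y/\tau$ is the difference of the independent variables
$$\tau^{-1}\log\frac{\|X\|^2}{p-2}\qquad\text{and}\qquad\tau^{-1}\log\frac{S^2}{n+2},$$
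and both families are tight when $c=O(\tau)$. From any sequence of parameters, extract a subsequence along which both converge in law, the order of $n$ and $p$ is fixed, and $n\wedge p$ is constant or tends to infinity. The variable with fewer degrees of freedom then has a limit with full support. Indeed this limit is either a nondegenerate normal variable or an affine function of the logarithm of a possibly noncentral chi-square variable. So $P(|Y|<\tau)$ cannot tend to zero along any sequence. $\square$

## 5. Particular cases

The root $\Omega$ behaves differently according to whether $n$ is large or small compared with $\Lambda$.

**Corollary 5.1.** a) *If $c>0$ is fixed and $n,p\to\infty$ in any way, then*
$$\Delta^+\sim\Delta\sim\frac4{\pi\log(1+c)}\Big(\frac1n+\frac1p\Big)^2\left(\frac{\log(n\wedge p)}{(1+c)^2/n+(1+2c)/p}\right)^{1/2}.$$

b) *If $n$ is fixed and $c\to\infty$, then, uniformly in $p\ge3$,*
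$$\Delta^+\sim\Delta\sim\frac{8n(n+p)^2}{\pi^2(n+2)^3p^2}\cdot\frac{\log\log c}{c\log c}.$$

c) *If $n$ and $c\ge0$ are fixed, then $\liminf_{p\to\infty}\Delta^+>0$.*

**Proof.** In a), $\Lambda\sim\frac12\log(n\wedge p)=o(n)$. In b), $\Lambda\sim\log\log c$. Apply Lemma 2.4 and Theorem 4.3 a). Part c) follows from (12) and Theorem 4.3 b). $\square$

**Remark 5.2.** Proposition 4.4 of [2] states that $\delta_{JS}^+$ and $\delta_{JS}$ have the same limiting ratio for fixed $n$. This needs a correction. Let $V=S^2/\{(n+2)\sigma^2\}$. As $p\to\infty$, the loss of $\delta_{JS}$ divided by $p\sigma^2$ tends in probability to $\{c+(V-1)^2\}/(1+c)$. For $\delta_{JS}^+$ the limit is the same on $\{V<1+c\}$ and equals $c$ on $\{V>1+c\}$. The normalized losses have bounded second moments for large $p$, so
$$\lim_{p\to\infty}\{r(\delta_{JS})-r(\delta_{JS}^+)\}=\frac{E[(V-1)^2-c^2;\ V>1+c]}{1+c}>0 .$$
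By Corollary 5.1 c), even the smaller of the two limits can be improved.

We finally compare the improvement with the saving that each estimator already achieves over $X$. Put
$$Q_{n,p}=\sup_{c\ge0}\frac{\Delta_{n,p}(c)}{1-r(\delta_{JS})},\qquad Q_{n,p}^+=\sup_{c\ge0}\frac{\Delta^+_{n,p}(c)}{1-r(\delta^+_{JS})}.$$

**Theorem 5.3.** *If $n,p\to\infty$ and $n/(p^4\log p)\to\gamma\in[0,\infty]$, then*
$$\lim Q_{n,p}=\lim Q_{n,p}^+=\frac8{3\pi}\sqrt\gamma .$$
*Along an arbitrary sequence, each of $Q_{n,p}$ and $Q^+_{n,p}$ tends to zero if and only if $n,p\to\infty$ and $n=o(p^4\log p)$.*

**Proof.** The James-Stein risk formula reads $1-r(\delta_{JS})=\frac{p-2}p\int m_\lambda$. Since $\mathcal Df_+\le2\tau^2$, the saving of $\delta_{JS}^+$ lies between this quantity and $1+2\tau^2$ times it. By (5)–(7) and Theorem 4.3, both quotients under the suprema are within absolute constants of
$$q(c)=\frac{2\tau^4\Omega}{\pi(\ell+\tau)}.$$
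They are asymptotic to $q(c)$ when $n$, $p$ and $\ell/\tau$ tend to infinity. As $q(0)\asymp\tau^2$, neither supremum can tend to zero unless $n,p\to\infty$. It therefore suffices to prove the first assertion.

*Lower bound.* Let $\gamma>0$ and take $c=(n/p)\log p$. Then
$$\tau^2\sim2/p,\qquad b^2\sim2/n,\qquad \ell\sim\log(n/p),\qquad \Lambda\sim\tfrac12\log n .$$
By Lemma 2.4,
$$q(c)\sim\frac{4\sqrt{n\log n}}{\pi p^2\log(n/p)}.$$
If $\gamma<\infty$, then $\log n\sim4\log p$, and this tends to $8\sqrt\gamma/(3\pi)$. If $\gamma=\infty$, the right side is at least $4\sqrt{n/\log n}/(\pi p^2)$, which tends to infinity.

*Upper bound.* Let $\gamma<\infty$, fix $\eta\in(0,1)$, and consider any sequence of values of $c$. From (12) and $\Lambda\le(1+\ell/\tau)\{1+\log(\tau/b)\}$, we get
$$q(c)\le C\tau^3b^{-1}\{1+\log(\tau/b)\}.$$
This tends to zero if $b\ge\tau^{5/2}$.

Suppose then that $b<\tau^{5/2}$. This forces $\tau^2\sim2/p$, $n\wedge N\ge p^{5/2}/C$ and $\ell\ge\log p$. Also $b^{-1}\le\sqrt a=O(p^2\sqrt{\log p})$, so $\Lambda=O(\ell)$. By (12),
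$$q(c)=O\big(p^{-2}(b^{-1}\ell^{-1/2}+1)\big).$$
This tends to zero if $\ell\ge\log^2p$. It also tends to zero if $\ell\le(3-\eta)\log p$, because then $b^{-2}\le N\le p^{4-\eta}$.

In the remaining range, $\Lambda\le(2+o(1))\log p=o(n)$. Lemma 2.4 gives $\Omega\le(1+o(1))\sqrt{n\log p}$, and so
$$\limsup q(c)\le\frac{8\sqrt\gamma}{(3-\eta)\pi}.$$
Let $\eta\downarrow0$. $\square$

## Conclusion

For the Gaussian model with an independent chi-square estimate of the variance, formula (3) measures how far the ratios of risks studied in [2] can be lowered at a given $c$ without being raised elsewhere. It holds up to absolute constants for all $n,p,c$, and it is asymptotically exact when $\ell/\tau\to\infty$. In that range the positive-part estimator can be improved by asymptotically as much as the James-Stein estimator itself.

The limit $c/(1+c)$ requires no relation between $n$ and $p$. Uniform optimality of the saving does require one, namely $n=o(p^4\log p)$. The exact constants when $\ell/\tau$ stays bounded, in particular at $c=0$, are not determined here.
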